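# A Sharp Exponent for the Stability of Decentralized Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform stability is a standard route to generalization guarantees for stochastic gradient methods. On smooth convex losses, decentralized SGD is known to match the centralized stability bound when the step size is small compared with every self-weight of the mixing matrix. We study larger steps, up to the limit set by the smallest eigenvalue of that matrix. With $m$ nodes, $n$ samples per node and $T$ iterations, decentralization multiplies the centralized bound by at most $\mathcal O\big((1+\frac{mn}{n+T})^\gamma\big)$ for every $\gamma>(1-\sqrt{1-\theta})/2$. Here $\theta\in[0,1)$ is the relative position of the step size between the two limits. The bound needs no spectral gap and allows projections. A lower bound on well-connected graphs shows that no smaller function of $\theta$ can serve as the exponent.

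## 1 Introduction

The generalization of stochastic gradient descent (SGD) can be controlled through its sensitivity to a single training example. For convex, $B$-Lipschitz and $L$-smooth losses, Hardt, Recht, and Singer (2016) showed that SGD on $mn$ examples, with steps $\alpha_t\le 2/L$, has uniform stability at most
$$\epsilon_0:=\frac{2B^2}{mn}\sum_{t=0}^{T-1}\alpha_t .$$

In decentralized SGD (D-SGD), the examples are spread over $m$ nodes, which average their models through a mixing matrix $\mathbf W$. Sun, Li, and Wang (2021, Theorem 1) bounded its stability, for a constant step $\alpha$, by $\epsilon_0+\mathcal O(\alpha T/(1-\lambda))$, where $1-\lambda$ is the spectral gap. The second term does not decrease with the amount of data. Le Bars et al. (2024) removed it when $\alpha L\le 2\min_i w_{ii}$. This condition can be severe: on the complete graph with uniform weights it reads $\alpha L\le 2/m$.

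Convergence theory allows the larger range $\alpha L<1+\lambda_{\min}(\mathbf W)$ (Yuan, Ling, and Yin 2016). We ask how much stability is lost in that range.

### Contributions

1. *Stability of D-SGD.* The loss is at most a power of $1+mn/(n+T)$, with an explicit exponent that rises from $0$ to $1/2$ across the range (Theorem 1).
2. *Long runs.* The additive term of Sun, Li, and Wang can be replaced by one that is logarithmic in $T$, vanishes as $mn\to\infty$, and does not involve the spectral gap (Theorem 2).
3. *Lower bounds.* The exponent is optimal as a function of the relative step size (Theorem 3). Just beyond the range, the loss can be nearly linear in $m$ (Proposition 1).

## 2 Prior Art

**Stability and generalization of D-SGD.** Richards and Rebeschini (2020) obtained the centralized bound for the variant that averages after the gradient step. For the update studied here, Le Bars et al. (2024) obtained it under the self-weight condition by comparing two runs node by node, as we also do.

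Without that condition, Wang et al. (2026a, 2026b) give an additional term of order $LB^2\alpha^2T/(1-\lambda)$. Analyses of nonsmooth losses give terms of order $B^2\alpha\sqrt T$ times a spectral factor (Zeng and Lei 2025; Wang et al. 2026b). Zeng and Lei also prove on-average bounds for smooth losses in terms of training errors, without a Lipschitz assumption. Those data-dependent bounds complement the worst-case question considered here.

**Decentralized optimization and analytic tools.** Yuan, Ling, and Yin (2016) view the update as a gradient step on a penalized objective. For $\alpha L\le1+\lambda_{\min}(\mathbf W)$ this step is nonexpansive in the Frobenius norm, which immediately gives stability $\sqrt m\,\epsilon_0$.

Our proofs adapt three further ideas.

- The constant $4\gamma(1-\gamma)$ below is that of the Stroock–Varopoulos inequality. It also governs the $L^p$ theory of Schrödinger semigroups with form-bounded potentials (Perelmuter 1990; Liskevich, Sobol, and Vogt 2002).
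- Summing quadratic inequalities over time is the method of integral quadratic constraints (Megretski and Rantzer 1997).
- Truncation is a classical way to handle integrable sources in parabolic equations (Boccardo and Gallouët 1989).

We prove the versions that we need.

## 3 Setup

### Stability and Generalization

Let $R$ and $R_S$ be the population and empirical risks of a loss $f(\mathbf x;\xi)$. The generalization error of an algorithm $\mathcal A$ is $\epsilon_{\rm gen}=\mathbb E[R(\mathcal A(S))-R_S(\mathcal A(S))]$.

**Definition 1.** The uniform stability $\epsilon_{\rm stab}$ is the supremum of $\mathbb E_{\mathcal A}[f(\mathcal A(S);\xi)-f(\mathcal A(S');\xi)]$ over all $\xi$ and all data sets $S,S'$ differing in one example.

**Lemma 1** (Hardt, Recht, and Singer 2016). For i.i.d. examples, $|\epsilon_{\rm gen}|\le\epsilon_{\rm stab}$.

### Problem Formulation

Each of $m$ nodes holds $n$ examples, and all nodes start from the same point of a set $V$. At step $t=0,\dots,T-1$, node $i$ draws one of its examples $\xi_{j_t(i)}$, uniformly and independently, and computes
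$$\mathbf x^{t+1}(i)=\mathbf{Proj}_V\Big(\sum_jw_{ij}\mathbf x^t(j)-\alpha_t\nabla f(\mathbf x^t(i);\xi_{j_t(i)})\Big).$$
The output is $\mathbf x^T=\frac1m\sum_i\mathbf x^T(i)$.

**Definition 2.** For $0\le 2w<\mu\le2$, let $\mathcal W(w,\mu)$ be the class of symmetric stochastic matrices with all $w_{ii}\ge w$ and $\mathbb I+\mathbf W\succeq\mu\mathbb I$.

We write $\lambda=\max\{|\lambda_2(\mathbf W)|,|\lambda_{\min}(\mathbf W)|\}$. The upper bounds do not require $\lambda<1$.

**Assumption 1.** Each $f(\cdot;\xi)$ is nonnegative and differentiable, with $\|\nabla f(\cdot;\xi)\|\le B$ on $V$.

**Assumption 2.** Each $\nabla f(\cdot;\xi)$ is $L$-Lipschitz on $V$.

**Assumption 3.** $V$ is a closed ball or all of $\mathbb R^d$.

Throughout, $0<\alpha_t\le\alpha$, and
$$a=\alpha L,\qquad \theta=\frac{a-2w}{\mu-2w},\qquad T_\alpha=\frac1\alpha\sum_{t<T}\alpha_t,\qquad \Lambda=1+\frac{mn}{n+T_\alpha}.$$
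For a constant step, $T_\alpha=T$. The condition of Le Bars et al. corresponds to $\theta\le0$.

## 4 Stability of D-SGD

### General Convexity

**Theorem 1.** Let the losses be convex and satisfy Assumptions 1–3. Let $\mathbf W\in\mathcal W(w,\mu)$ and $2w\le a<\mu$, and put
$$\gamma_*(\theta)=\frac{1-\sqrt{1-\theta}}2 .$$
For every $\gamma\in(\gamma_*(\theta),1/2)$,
$$\epsilon_{\rm stab}\le \frac{C}{\Delta^3}\,\Lambda^\gamma\,\epsilon_0,\qquad \Delta:=\big(4\gamma(1-\gamma)-\theta\big)(\mu-2w)>0,$$
where $C$ is an absolute constant.

Fix $a,w,\mu$ and consider a constant step with $T=n$. The bound is then $\mathcal O(\alpha B^2m^{\gamma-1})$, whereas the additive terms in Section 2 grow like $n$ or $\sqrt n$. At $\theta=1/2$ one may take $\gamma=0.15$, compared with the exponent $1/2$ of the Frobenius argument. For long runs we also recover the leading constant.

**Theorem 2.** Let the losses be convex and satisfy Assumptions 1–3. Let $\mathbf W\in\mathcal W(w,\mu)$ and $a<\mu$. With $\sigma=64\alpha B/(\mu-a)^2$,
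$$\epsilon_{\rm stab}\le\epsilon_0+2B\sigma\ln\Big(1+\sqrt{\epsilon_0/(B\sigma)}\Big).$$

Hence, for fixed $a<\mu$, we have $\epsilon_{\rm stab}\le(1+o(1))\epsilon_0$ as $T_\alpha/(mn)\to\infty$, even with zero self-weights.

### Lower Bounds

In this subsection $\alpha_t\equiv\alpha$.

**Theorem 3.** Let $0<2w<a<\mu<1+w$, and put
$$\gamma_-=\frac12\left(1-\frac{\operatorname{arcosh}\frac{1+w-a}{1+w-\mu}}{\operatorname{arcosh}\frac{1-w}{1+w-\mu}}\right)>0 .$$
For each $\gamma\in(0,\gamma_-)$ there are $c_0,C_0>0$ and $\lambda_0<1$, depending only on $a,w,\mu,\gamma$, with the following property. For all $m,n\ge2$ and $T\ge C_0\ln m$, there are a matrix $\mathbf W\in\mathcal W(w,\mu)$ with $\lambda\le\lambda_0$ and a convex problem in dimension at most two, satisfying Assumptions 1–3, such that
$$\epsilon_{\rm stab}\ge c_0\,\Lambda^\gamma\,\epsilon_0 .$$

Fix any $a\in(0,2)$ and $\theta\in(0,1)$, and let $\mu-2w\to0$. The two arguments of $\operatorname{arcosh}$ have the form $1+(1-\theta)x$ and $1+x$ with $x\to0$, so $\gamma_-\to\gamma_*(\theta)$. Therefore **$\gamma_*(\theta)$ cannot be lowered at any $\theta$**, even if the constant may depend on $a,w,\mu$ and the spectral gap is bounded below.

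The exponents can also be close away from this limit. For $(w,a,\mu)=(0.1,0.4,0.6)$, we have $\gamma_-\approx0.137$ and $\gamma_*\approx0.146$.

The next statement explains why Theorems 1 and 2 stop at $a=\mu$.

**Proposition 1.** Fix $0\le2w<\mu<a<1+\mu/2$. For all large even $m$ and all $n$, there are $\mathbf W\in\mathcal W(w,\mu)$, a convex problem satisfying Assumptions 1–3, and $T=\mathcal O(\ln m)$ such that $\epsilon_{\rm stab}=\Omega(m/\ln m)\,\epsilon_0$.

## 5 Generalization for Convex Problems

**Corollary 1.** For i.i.d. examples, the bounds of Theorems 1 and 2 hold for $|\epsilon_{\rm gen}|$. This remains true when the output is any fixed convex combination of $\mathbf x^0,\dots,\mathbf x^T$.

Indeed, the proofs bound the expected distance between two coupled runs, and both bounds increase with $T_\alpha$. They therefore apply to convex combinations of iterates, and Lemma 1 gives the claim. Adding the optimization error yields an excess generalization bound.

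## 6 Conclusion

Between the self-weight limit and the eigenvalue limit on the step size, decentralization has a polynomial cost in worst-case stability. We found its optimal exponent as a function of $\theta$ and showed that the cost becomes a constant factor once $T_\alpha\ge mn$.

Three questions are not settled here: the exact exponent for each fixed triple $(w,a,\mu)$, sharp upper bounds for $a\ge\mu$, and whether Theorem 3 has a counterpart for the generalization error.

## References

- Boccardo, L., and Gallouët, T. 1989. Non-linear elliptic and parabolic equations involving measure data. *J. Funct. Anal.*
- Hardt, M., Recht, B., and Singer, Y. 2016. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*.
- Le Bars, B., Bellet, A., Tommasi, M., Scaman, K., and Neglia, G. 2024. Improved stability and generalization guarantees of the decentralized SGD algorithm. *ICML*.
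- Liskevich, V., Sobol, Z., and Vogt, H. 2002. On the $L_p$-theory of $C_0$-semigroups associated with second order elliptic operators II. *J. Funct. Anal.*
- Megretski, A., and Rantzer, A. 1997. System analysis via integral quadratic constraints. *IEEE Trans. Automat. Control*.
- Perelmuter, M. A. 1990. Schrödinger operators with form-bounded potentials in $L^p$-spaces. *Ann. IHP Phys. Théor.*
- Richards, D., and Rebeschini, P. 2020. Graph-dependent implicit regularisation for distributed stochastic subgradient descent. *JMLR*.
- Sun, T., Li, D., and Wang, B. 2021. Stability and generalization of the decentralized stochastic gradient descent. arXiv:2102.01302.
- Wang, J., Luo, P., Wen, Z., Li, D., and Sun, T. 2026a. Unveiling high-probability generalization in decentralized SGD. arXiv:2605.10205.
- Wang, J., Wen, Z., Luo, P., Li, D., and Sun, T. 2026b. Stability and generalization for decentralized Markov SGD. arXiv:2605.01701.
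- Yuan, K., Ling, Q., and Yin, W. 2016. On the convergence of decentralized gradient descent. *SIAM J. Optim.*
- Zeng, S., and Lei, Y. 2025. Stability and generalization analysis of decentralized SGD: Sharper bounds beyond Lipschitzness and smoothness. *ICML*.

---

# Supplementary Materials

## A Technical Lemmas

Assume the hypotheses of Theorem 2. Run D-SGD on $S$ and $S'$ with the same indices, obtaining $\mathbf x^t(i)$ and $\mathbf y^t(i)$. Put
$$d_i^t=\frac{\mathbf x^t(i)-\mathbf y^t(i)}\sigma,\qquad r_i^t=\|d_i^t\|,\qquad \beta=\frac{2\alpha B}\sigma=\frac{(\mu-a)^2}{32},\qquad \omega=\frac{\epsilon_0}{B\sigma}=\frac{\beta T_\alpha}{mn}.$$
Let $\kappa_i^t=2\alpha_tB/\sigma$ if node $i$ draws the differing example at step $t$, and $\kappa_i^t=0$ otherwise. The total $\mathcal K=\sum_{i,t}\kappa_i^t$ has mean $m\omega$. By Assumption 1, the expected difference of test losses is at most $B\sigma\bar r$, where
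$$\bar r:=\mathbb E\,\frac1m\sum_ir_i^T .$$

Within one step we omit $t$ and use a prime for time $t+1$. For vectors $h_i$ in a Hilbert space, Definition 2 gives
$$\tfrac12\sum_{i,j}w_{ij}\|h_i+h_j\|^2\ge\mu\sum_i\|h_i\|^2,\qquad \tfrac12\sum_{i,j}w_{ij}\|h_i-h_j\|^2\le2\sum_i\|h_i\|^2. \tag{1}$$

Call an array $(b_i^t)_{0\le t\le T}$ *driven by* numbers $\nu_i^t\ge0$ if $b_i^0=0$ and, at each step,
$$\|b_i'\|^2\le\sum_jw_{ij}\langle b_i',b_j\rangle+\frac a4\|b_i'-b_i\|^2+\nu_i\|b_i'\|. \tag{2}$$
The lemmas below hold for every realization of the indices.

**Lemma 2.** At each step there are unit vectors $u_i,v_i$ with $d_i=r_iu_i$, $d_i'=r_i'v_i$ and
$$r_i'\le\sum_jw_{ij}r_j\langle v_i,u_j\rangle+\Gamma_i+\kappa_i,\qquad \Gamma_i:=\min\Big\{\frac a4r_i\|u_i-v_i\|^2,\ \beta\Big\}. \tag{3}$$
In particular, $d$ is driven by $\kappa$.

Let $\varphi(r)=r-\ln(1+r)$ and $\psi(r)=\varphi'(r)=r/(1+r)$. Define
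$$\hat d_i=\frac{d_i}{1+r_i},\qquad z_i=\frac{\hat d_i-\hat d_i'}2,\qquad D_{ij}=\varphi(r_j)-\varphi(r_i')-\psi(r_i')\big(r_j\langle v_i,u_j\rangle-r_i'\big),$$
and $\mathcal D=\sum_{i,j}w_{ij}D_{ij}$.

**Lemma 3.** At each step, $D_{ij}\ge0$ and $\sum_i\|z_i\|^2\le\mathcal D/\mu$. Moreover,
$$\sum_i\varphi(r_i^T)+\frac{\mu-a}{2\mu}\sum_{t<T}\mathcal D^t\le\mathcal K .$$

**Lemma 4.** The array $\hat d$ is driven by numbers whose total is at most $42\mathcal K/(\mu-a)$.

**Lemma 5.** Let $0<k<1$, $c=1-k^2$ and $0\le\delta\le c/32$. Let $U_1,U_2\ne0$ and $U_1',U_2'$ lie in a real Hilbert space. For $s\in\mathbb R^2$ write $U_s=s_1U_1+s_2U_2$, and define $U_s'$ likewise. Suppose that
$$|\langle U_s',U_{\tilde s}'\rangle-\langle U_s,U_{\tilde s}\rangle|\le\delta\|U_s\|\|U_{\tilde s}\|\quad\text{for all }s,\tilde s. \tag{4}$$
Put $R_i=\|U_i\|$, $Z_i=(U_i-U_i')/2$ and
$$G=\frac12\sum_{i=1}^2\big(\|U_i\|^2+\|U_i'\|^2\big)-\Big(\frac{R_2}{R_1}\Big)^k\langle U_1',U_2\rangle-\Big(\frac{R_1}{R_2}\Big)^k\langle U_2',U_1\rangle .$$
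Then $G\ge c\|Z_1+Z_2\|^2-8\delta\|Z_1-Z_2\|^2$.

**Lemma 6.** Under the hypotheses of Theorem 1, let $p=1/(1-\gamma)$. If $b$ is driven by $\nu$, then
$$\max_t\sum_i\|b_i^t\|^p\le\frac{576}\Delta\sum_{i,t}\nu_i^t\|b_i^{t+1}\|^{p-1}.$$

## B Proofs of Technical Lemmas

Symbols introduced inside a proof are local to it.

### Proof of Lemma 2

Convexity and smoothness make $\mathbf x\mapsto\nabla f(\mathbf x;\xi)-\frac L2\mathbf x$ an $\frac L2$-Lipschitz map on $V$. This is co-coercivity. On a ball it follows by mollifying in the interior, where the Hessians lie between $0$ and $L\mathbb I$.

Before projection, the scaled difference of the updates is $\tilde d_i=\sum_jw_{ij}d_j-g_i+e_i$. Here
$$g_i=\frac{\alpha_t}\sigma\big(\nabla f(\mathbf x(i);\xi)-\nabla f(\mathbf y(i);\xi)\big),$$
$\xi$ is the example drawn from $S$, and $\|e_i\|\le\kappa_i$. We have $\|g_i\|\le\beta$. For every unit vector $v$, co-coercivity gives
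$$-\langle v,g_i\rangle\le\tfrac{\alpha_tL}2r_i(1-\langle u_i,v\rangle)\le\tfrac a4r_i\|u_i-v\|^2 .$$

Projections are firmly nonexpansive, so $\|d_i'\|^2\le\langle d_i',\tilde d_i\rangle$. Thus $r_i'\le\langle v_i,\tilde d_i\rangle$ if $d_i'\neq0$. If $d_i'=0$, choose $v_i$ with $\langle v_i,\tilde d_i\rangle\ge0$. This proves (3). To obtain (2), multiply by $r_i'$ and use $r_ir_i'\|u_i-v_i\|^2\le\|d_i-d_i'\|^2$. ∎

### Proof of Lemma 3

Put $s_i=1+r_i$ and $q=s_j/s_i'$. Direct calculation gives
$$D_{ij}=(q-1-\ln q)+\psi(r_i')r_j(1-\langle v_i,u_j\rangle).$$
We use the elementary inequalities
$$q-1-\ln q\ge\frac{(q-1)^2}{2\max\{1,q\}},\qquad q-1-\ln q\ge(\sqrt q-1)^2. \tag{5}$$
Since $s_j\ge\max\{1,q\}$,
$$s_j\|\hat d_j-\hat d_i'\|^2=\frac{(q-1)^2}{1+r_j}+2\psi(r_i')r_j(1-\langle v_i,u_j\rangle)\le2D_{ij}. \tag{6}$$
As $2(z_i+z_j)=(\hat d_j-\hat d_i')+(\hat d_i-\hat d_j')$, it follows that
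$$\min\{s_i,s_j\}\|z_i+z_j\|^2\le D_{ij}+D_{ji}. \tag{7}$$
Now (6), (7) and (1) give the first two claims.

Multiplying (3) by $\psi(r_i')\le1$ and summing yields
$$\sum_i\varphi(r_i')+\mathcal D\le\sum_i\varphi(r_i)+\sum_i\psi(r_i')\Gamma_i+\sum_i\kappa_i. \tag{8}$$
Let $\Pi$ be the projection onto the centered ball of radius $\sqrt{\beta/a}$, and put $h_i=\Pi(\sqrt{s_i}z_i)$. Because $\psi(r_i)\psi(r_i')\|u_i-v_i\|^2\le4\|z_i\|^2$, we have $\psi(r_i')\Gamma_i\le a\|h_i\|^2$.

The map $\Pi$ is odd and nonexpansive. If $s_i\ge s_j$, inserting $\Pi(\sqrt{s_j}z_i)$ and using (7) gives
$$\|h_i+h_j\|\le\sqrt{\beta/a}\,\big(1-\sqrt{s_j/s_i}\big)+\sqrt{D_{ij}+D_{ji}}. \tag{9}$$

To control the first term, let $E(s)\in L^2(0,\infty)$ be the function $x\mapsto\sqrt{2s}\,e^{-sx}$. Then
$$\|E(s)-E(\tilde s)\|^2=\frac{2(\sqrt s-\sqrt{\tilde s})^2}{s+\tilde s}.$$
Write $E_i=E(s_i)$ and $E_i'=E(s_i')$. The factor $1-\sqrt{s_j/s_i}$ in (9) is at most $\|E_i-E_j\|$, and (5) gives $\|E_j-E_i'\|^2\le2D_{ij}$. A mean minimizes the average squared distance, and $\mathbb I-\mathbf W^2\succeq\mu(\mathbb I-\mathbf W)$. Hence
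$$2\mathcal D\ge\sum_{i,j}w_{ij}\|E_j-E_i'\|^2\ge\langle E,(\mathbb I-\mathbf W^2)E\rangle\ge\frac\mu2\sum_{i,j}w_{ij}\|E_i-E_j\|^2 .$$

Apply (1) and Minkowski's inequality to (9). Since $\sqrt{2\beta/\mu}\le(\sqrt\mu-\sqrt a)/2$,
$$a\sum_i\|h_i\|^2\le\frac{(\sqrt a+\sqrt{2\beta/\mu})^2}\mu\,\mathcal D\le\frac{a+\mu}{2\mu}\,\mathcal D .$$
Insert this in (8) and sum over $t$. ∎

### Proof of Lemma 4

Multiply (3) by $\psi'(r_i')=(1+r_i')^{-2}\le1$ and rearrange:
$$\psi(r_i')\le\sum_jw_{ij}\big(\psi(r_j)\langle v_i,u_j\rangle+F_{ij}\big)+\psi'(r_i')\Gamma_i+\kappa_i. \tag{10}$$
Here, with $q=(1+r_j)/(1+r_i')$,
$$F_{ij}=\frac{(q-1)^2}{1+r_j}+\big(\psi(r_j)-\psi'(r_i')r_j\big)(1-\langle v_i,u_j\rangle).$$
Since $\psi(r_j)\le r_j$ and $1-\psi'\le2\psi$, inequality (6) gives $F_{ij}\le2D_{ij}$.

Next we show that
$$\psi'(r_i')\Gamma_i\le\tfrac a4\psi(r_i)\|u_i-v_i\|^2+16\|z_i\|^2. \tag{11}$$
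Let $q=(1+r_i)/(1+r_i')$.

- If $q\ge2$, then $2\|z_i\|\ge\psi(r_i)-\psi(r_i')\ge\frac1{2(1+r_i')}$. The left side of (11) is then at most $16\beta\|z_i\|^2$, and $\beta\le1$.
- If $q\le2$, then $q\le1+2\psi(r_i)$, because $1-1/q\le\psi(r_i)$. Thus $\psi'(r_i')r_i\le q\psi(r_i)\le\psi(r_i)+2\psi(r_i)^2$. Now (11) follows from $\psi(r_i)\|u_i-v_i\|\le4\|z_i\|$ and $a<2$.

Insert these estimates in (10) and multiply by $\psi(r_i')$. This shows that $\hat d$ is driven by $\kappa_i+2\sum_jw_{ij}D_{ij}+16\|z_i\|^2$. By Lemma 3 and $\mu\le2$, the total is at most
$$\mathcal K+\frac{20}\mu\sum_t\mathcal D^t\le\frac{42\mathcal K}{\mu-a}.\qquad∎$$

### Proof of Lemma 5

By scaling and symmetry, take $R_1=e^{x/2}$ and $R_2=e^{-x/2}$ with $x\ge0$. Put
$$u_i=U_i/R_i,\qquad v_i=U_i'/R_i,\qquad y_i=\tfrac12(u_i+v_i),\qquad z_i=\tfrac12(u_i-v_i).$$
Write $u_\pm=u_1\pm u_2$, and similarly for $v,y,z$. Set $N_i=\|y_i\|^2+\|z_i\|^2$, $Y=R_1y_1-R_2y_2$, and
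$$M=\langle y_1,y_2\rangle-\langle z_1,z_2\rangle,\qquad J=\langle y_1,z_2\rangle-\langle z_1,y_2\rangle .$$
Expansion gives
$$\begin{aligned}
G&=e^xN_1+e^{-x}N_2-2M\cosh kx+2J\sinh kx,\\
\|Y\|^2+\|Z_1+Z_2\|^2&=e^xN_1+e^{-x}N_2-2M,\\
\|y_-\|^2+\|z_+\|^2&=N_1+N_2-2M .
\end{aligned}$$

Let $\eta=\langle y_1,z_1\rangle-\langle y_2,z_2\rangle=\frac14(\langle u_+,u_-\rangle-\langle v_+,v_-\rangle)$. Then $N_1-N_2=-2\eta$ and $J=\langle y_-,z_+\rangle-\eta$. By (4),
$$|\eta|\le\tfrac\delta2\|u_-\|,\qquad |\langle y_+,z_+\rangle|=\tfrac14\big|\|u_+\|^2-\|v_+\|^2\big|\le\delta .$$
Put $A=\cosh kx-c$. Comparing power series gives $0<A\le k^2\cosh x$. The three identities therefore imply
$$G-c\|Y\|^2-c\|Z_1+Z_2\|^2\ge A\|y_-\|^2+A\|z_+\|^2+2\sinh(kx)\langle y_-,z_+\rangle-2\delta\|u_-\|\sinh x. \tag{12}$$

Let $A_1=\frac{3c}4\cosh^2\frac x2$. We claim that
$$\sinh^2kx\le A(A+A_1). \tag{13}$$
Since $\sinh^2kx=(A+c)^2-1$, the claim is equivalent to $A(2c-A_1)\le k^2(1+c)$. This is clear if $A_1\ge2c$. Otherwise,
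$$A(2c-A_1)\le ck^2\,\frac{(13-3\cosh x)\cosh x}8\le\frac{169}{96}ck^2\le k^2(1+c).$$

Because $Y=\cosh(\frac x2)y_-+\sinh(\frac x2)y_+$, we have
$$\tilde y:=\frac{Ay_-+A_1Y/\cosh\frac x2}{A+A_1}=y_-+\frac{A_1\tanh\frac x2}{A+A_1}\,y_+ .$$
Convexity gives $(A+A_1)\|\tilde y\|^2\le A\|y_-\|^2+\frac{3c}4\|Y\|^2$. By (13),
$$(A+A_1)\|\tilde y\|^2+A\|z_+\|^2+2\sinh(kx)\langle\tilde y,z_+\rangle\ge0 .$$
Combine these with (12), using $\sinh(kx)\tanh\frac x2\le\cosh x-1$:
$$G\ge c\|Z_1+Z_2\|^2+\tfrac c4\|Y\|^2-2\delta\big(\cosh x-1+\|u_-\|\sinh x\big). \tag{14}$$

Finally, put $h=\cosh x-1$. Since $\sinh x\le h+\sqrt{2h}$ and $\|u_-\|\le2$, we have $\|u_-\|\sinh x\le3h+\frac12\|u_-\|^2$. The subtracted term in (14) is thus at most
$$4\delta(2h+\|u_-\|^2)=4\delta\|U_1-U_2\|^2=4\delta\|Y+Z_1-Z_2\|^2\le8\delta\|Y\|^2+8\delta\|Z_1-Z_2\|^2 .$$
The lemma follows from $8\delta\le c/4$. ∎

### Proof of Lemma 6

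We measure each trajectory through a slowly moving time window, which makes (4) hold. Take $k=1-2\gamma=2/p-1$, so that $c=4\gamma(1-\gamma)$ and $\Delta=c\mu+2(1-c)w-a$. Let $\delta=\Delta/64$. Since $\Delta\le2c$, we have $\delta\le c/32$.

Extend $b$ and $\nu$ by zero to all integer times. Inequality (2) remains true. Put
$$\chi_\tau=(1+\delta)^{-|\tau|},\qquad \mathbf b_i^s=(\sqrt{\chi_\tau}\,b_i^{s+\tau})_{\tau\in\mathbb Z}\in\ell_2,\qquad \rho_i^s=\|\mathbf b_i^s\| .$$
Fix $s$, and let a prime now denote $s+1$. Summing (2) over $t$ with weights $\chi_{t-s}$ gives
$$\|\mathbf b_i'\|^2\le\sum_jw_{ij}\langle\mathbf b_i',\mathbf b_j\rangle+\frac a4\|\mathbf b_i'-\mathbf b_i\|^2+F_i^s,\qquad F_i^s=\sum_t\chi_{t-s}\nu_i^t\|b_i^{t+1}\|. \tag{15}$$

Let $U_i=\rho_i^{p/2-1}\mathbf b_i$, $U_i'=\rho_i^{p/2-1}\mathbf b_i'$ and $Z_i=(U_i-U_i')/2$. Both $U_i$ and $U_i'$ use the factor $\rho_i=\rho_i^s$. Since $|\chi_{\tau-1}-\chi_\tau|\le\delta\chi_\tau$, Cauchy–Schwarz gives (4) for every pair of nodes. Let $G_{ij}$ be the corresponding quantity of Lemma 5.

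If $\rho_j=0$, the whole trajectory of node $j$ vanishes. In that case set $U_j=U_j'=0$ and omit its cross terms and its source term. The conclusion of Lemma 5 still holds, since then $G_{ij}\ge\|Z_i\|^2$.

Multiply (15) by $\rho_i^{p-2}$, sum over $i$, and use the symmetry of $\mathbf W$:
$$\frac12\sum_i\big(\|U_i'\|^2-\|U_i\|^2\big)\le-\frac12\sum_{i,j}w_{ij}G_{ij}+a\sum_i\|Z_i\|^2+\sum_i\rho_i^{p-2}F_i^s .$$
On the diagonal, $G_{ii}=4\|Z_i\|^2$. Together with Lemma 5 and (1), this gives
$$\frac12\sum_{i,j}w_{ij}G_{ij}\ge\big(c\mu+2(1-c)w-16\delta\big)\sum_i\|Z_i\|^2\ge a\sum_i\|Z_i\|^2 .$$
By concavity of $x\mapsto x^{p/2}$, the potential $\Phi^s=\sum_i(\rho_i^s)^p$ therefore satisfies
$$\Phi^{s+1}-\Phi^s\le p\sum_i(\rho_i^s)^{p-2}F_i^s .$$

We have $\Phi^s\to0$ as $s\to-\infty$. Also $\rho_i^s\ge\sqrt{\chi_{t+1-s}}\,\|b_i^{t+1}\|$ and $p<2$. Summing over $s$ yields
$$\sup_s\Phi^s\le p(1+\delta)\Big(\sum_\tau\chi_\tau^{p/2}\Big)\sum_{i,t}\nu_i^t\|b_i^{t+1}\|^{p-1}.$$
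Here $\sum_\tau\chi_\tau^{p/2}\le\sum_\tau\chi_\tau^{1/2}\le(4+2\delta)/\delta$, so the coefficient is at most $9/\delta=576/\Delta$. Finally, $\Phi^s\ge\sum_i\|b_i^s\|^p$. ∎

## C Proof of Theorem 1

Apply Lemma 6 to $d$, and let $Q^p=\max_t\sum_i(r_i^t)^p$. Then $Q^p\le(576/\Delta)Q^{p-1}\mathcal K$. Hölder's inequality gives
$$\bar r\le m^{\gamma-1}\,\mathbb EQ\le\frac{576}\Delta\,m^\gamma\omega. \tag{16}$$

Next apply Lemma 6 to $\hat d$, whose entries have norm at most one. By Lemma 4,
$$\mathbb E\,\frac1m\sum_i\psi(r_i^T)^p\le\frac{576\cdot42}{\Delta(\mu-a)}\,\omega .$$
Inequality (5) gives $r-\psi(r)=r^2/(1+r)\le2\varphi(r)$. By Lemma 3 and Jensen's inequality,
$$\bar r\le2\omega+\Big(\frac{576\cdot42}{\Delta(\mu-a)}\,\omega\Big)^{1-\gamma}\le\frac C{\Delta^3}\Big(1+\frac{mn}{T_\alpha}\Big)^\gamma\omega. \tag{17}$$
The last step uses $\omega^{-\gamma}\le\beta^{-1/2}(mn/T_\alpha)^\gamma$ and $\Delta\le\mu-a\le2$.

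Since $\min\{m,1+mn/T_\alpha\}\le2\Lambda$, multiplying the smaller of (16) and (17) by $B\sigma$ proves the theorem. ∎

## D Proof of Theorem 2

Lemma 3 and Jensen's inequality give $\varphi(\bar r)\le\omega$. By (5), $(\sqrt{1+\bar r}-1)^2\le\omega$. Hence
$$\bar r=\varphi(\bar r)+\ln(1+\bar r)\le\omega+2\ln(1+\sqrt\omega).$$
Multiply by $B\sigma$. ∎

## E Proof of Theorem 3

In our construction, one coordinate amplifies the effect of the differing example along a layered graph, and a second coordinate stores the result.

Constants $c,C>0$ may change from line to line and depend only on $a,w,\mu,\gamma$. Fix $\gamma_1=(\gamma+\gamma_-)/2$ and put $K=T/n$, so that $\Lambda=1+m/(1+K)$. All runs start at zero.

**Bounded $\Lambda$.** Take $\mathbf W=\frac\mu2\mathbb I+(1-\frac\mu2)\mathbf 1\mathbf 1^\top/m$ and $V=[-\alpha BT,\alpha BT]$. Let all common examples have zero loss, and let the differing example have loss $B(\alpha BT\pm x)$. The projection is inactive, and the expected outputs differ by $2\alpha BT/(mn)$. Thus $\epsilon_{\rm stab}\ge\epsilon_0$. We may therefore assume that $\Lambda$ exceeds a large constant.

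**Step 1: the graph.** Define $q>1$ by $\cosh(\frac12\ln q)=(1-w)/(1+w-\mu)$. Let $H$ be the largest integer with $q^H\le c_1m/(1+K)$, where $c_1$ is a small constant.

Divide the nodes into layers of sizes $N_\ell=\lceil q^\ell\rceil$ for $0\le\ell\le H$. Put the remaining nodes in layer $H+1$. For small $c_1$, that layer has size $N_{H+1}\ge q^{H+1}$. Write $N=N_H$ and $\pi=N/m$. Then $N\asymp\Lambda$ and $\pi\asymp1/(1+K)$.

For $0\le\ell\le H$, let $k_\ell=(1-w)q^{\ell+1}/(1+q)$. Let $P$ be the tridiagonal stochastic matrix with
$$P_{\ell,\ell+1}=k_\ell/N_\ell,\qquad P_{\ell+1,\ell}=k_\ell/N_{\ell+1}.$$
Since $N_\ell\ge q^\ell$, its diagonal entries are at least $w$. For $i$ in layer $\ell$ and $j$ in layer $\ell'$, set
$$w_{ij}=w\,1_{i=j}+\frac{P_{\ell\ell'}-w\,1_{\ell=\ell'}}{N_{\ell'}} .$$
This matrix is symmetric and stochastic. It acts as $P$ on vectors constant on layers, and as $w\mathbb I$ on their orthogonal complement.

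The matrix $P$ is self-adjoint for the weights $N_\ell$. Its symmetrized off-diagonal entries are $k_\ell/\sqrt{N_\ell N_{\ell+1}}\le(1+w-\mu)/2$. Gershgorin's theorem gives $\mathbf W\in\mathcal W(w,\mu)$.

If $h_{H+1}=0$, then $q^{\ell/2}h_\ell=\sum_{j=\ell}^Hq^{-(j-\ell)/2}q^{j/2}(h_j-h_{j+1})$. Young's convolution inequality yields
$$\sum_\ell N_\ell h_\ell^2\le C\sum_\ell k_\ell(h_\ell-h_{\ell+1})^2 .$$
The sum on the right is the quadratic form of $\mathbb I-P$. By Courant–Fischer, $\lambda_2(P)\le1-1/C$. Hence $\lambda\le\lambda_0$ for a constant $\lambda_0<1$.

**Step 2: amplification.** Let $A=P-aD$, where $D$ is diagonal with $D_{HH}=1/2$ and all other diagonal entries equal to $1$. Subtracting from $\mathbf W$ any diagonal matrix with entries in $[a/2,a]$ gives a matrix of norm at most
$$\varrho:=\max\{1-\mu+a,\ 1-a/2\}<1 .$$
In particular, $|(A^t)_{H0}|\le\varrho^t$ and $|(A^t)_{HH}|\le\varrho^t$.

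Put $h_\ell=(-1)^\ell((\mathbb I+A)^{-1})_{\ell0}$. Conjugating $\mathbb I+A$ by the signs $(-1)^\ell$ gives an irreducible matrix with nonpositive off-diagonal entries, which is positive definite for the weights $N_\ell$. Its inverse is entrywise positive, so $h_\ell>0$.

Row $0$ of the defining linear system gives $h_0\ge1/2$. For $1\le\ell\le H$, row $\ell$ gives
$$\frac{h_\ell}{h_{\ell-1}}=\Psi_\ell\Big(\frac{h_{\ell+1}}{h_\ell}\Big),\qquad \Psi_\ell(x)=\frac{P_{\ell,\ell-1}}{1+A_{\ell\ell}-P_{\ell,\ell+1}x}.$$
Each ratio is at least $P_{\ell,\ell-1}/2\ge c$, and $\Psi_\ell$ is positive and increasing on $[0,h_{\ell+1}/h_\ell]$.

For $\ell<H$, the coefficients of $\Psi_\ell$ do not depend on $H$ or $m$. As $\ell\to\infty$, they converge to those of
$$\Psi(x)=\frac{1-w}{(1+q)(1+w-a)-(1-w)qx}.$$
The fixed points of $\Psi$ are $q^{-1/2}e^{\pm s}$, where $\cosh s=(1+w-a)/(1+w-\mu)$. The iterates of $\Psi$ from $0$ increase to the smaller one, which equals $q^{\gamma_--1}$.

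Choose $J$ so that the $J$th iterate exceeds $q^{\gamma_1-1}$. By monotonicity and convergence of the coefficients, there is a constant $\ell_0$ such that
$$h_\ell/h_{\ell-1}\ge\Psi_\ell\circ\dots\circ\Psi_{\ell+J-1}(0)\ge q^{\gamma_1-1}\qquad(\ell_0\le\ell\le H-J).$$
Multiplying the ratios gives $h_H\ge cN^{\gamma_1-1}$.

Choose an integer $t_1\asymp\ln N$ with $\sum_{t\ge t_1}\varrho^t\le N^{-2}$. Since $(\mathbb I+A)^{-1}=\sum_t(-A)^t$ and $N$ is large, some $t_*<t_1$ satisfies
$$g:=|(A^{t_*})_{H0}|\ge cN^{\gamma_1-1}/t_1>2N^{-2}. \tag{18}$$
Take $C_0$ large enough that $T\ge2t_1$.

**Step 3: the losses.** Use coordinates $(y,z)$ on the centered disc $V$ of radius $B/(2L)$. Put $b=w/2<a/4$ and $\kappa=(1-\varrho)\alpha B/6$. In $S'$, every example outside layer $H$ has loss $Ly^2/2$, and every example in layer $H$ has loss
$$\frac L4y^2+\frac b{2\alpha}\big[(y-z)_+^2+(-y-z)_+^2\big].$$
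To obtain $S$, replace one example at the single node of layer $0$ by $\frac L2(y-\kappa/a)^2$. The test loss is $B(z+B/(2L))$. All these losses are convex and satisfy Assumptions 1 and 2. The run on $S'$ stays at zero.

Consider the run on $S$, first without projection. Its iterates are constant on layers. Let $X_t$ indicate that the replaced example is drawn at step $t$. Let $(y_t,z_t)$ be the iterate in layer $H$, and put $p_t=b(|y_t|-z_t)_+$.

All $z$-coordinates stay nonnegative, so the bracketed part of the loss adds $(-p_t\operatorname{sign}y_t,\ p_t)$ to the update in layer $H$. Thus the vector of $y$-coordinates is multiplied by $\mathbf W$ minus a diagonal matrix with entries in $[a/2,a]$, and then receives $\kappa X_t$ at one node. Its norm never exceeds $\kappa/(1-\varrho)$. Since $w_{ii}\ge b$, induction gives the same bound for each $z$-coordinate. As $\sqrt2\kappa/(1-\varrho)\le B/(2L)$, the projection is inactive.

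**Step 4: storage.** The $z$-coordinate of the output is $M=\pi\sum_{t<T}p_t$, so $\epsilon_{\rm stab}\ge B\,\mathbb EM$. Put $\zeta_t=\kappa\sum_{s<t}(A^{t-1-s})_{H0}X_s$. Unrolling the recursion gives
$$y_t=\zeta_t-\sum_{s<t}(A^{t-1-s})_{HH}\,p_s\operatorname{sign}y_s,\qquad z_t=\sum_{s<t}(P^{t-1-s})_{HH}\,p_s .$$
Since $|y_t|\le z_t+p_t/b$ and $(P^t)_{HH}\le\pi+\lambda_0^t$,
$$|\zeta_t|-M\le\frac{p_t}b+\sum_{s<t}\big(\varrho^{t-1-s}+\lambda_0^{t-1-s}\big)p_s .$$

Let $Q$ count the times $t<T$ with $|\zeta_t|\ge\kappa g/2$. Summing over these times gives $Q(\kappa g/2-M)\le C_1M/\pi$ for a constant $C_1$. Distinguishing whether $M\ge\kappa g/4$, we obtain
$$M\ge\frac{\kappa g}4\min\{1,\ \pi Q/C_1\}. \tag{19}$$

**Step 5: counting.** For $t\ge t_1$, flipping $X_{t-1-t_*}$ changes $\zeta_t$ by $\kappa g$. Each value of this independent variable has probability at least $1/n$. Hence $\Pr(|\zeta_t|\ge\kappa g/2)\ge1/n$, and $\mathbb EQ\ge K/2$.

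By (18), a time is counted in $Q$ only if one of the preceding $t_1$ indicators equals $1$. Thus $Q\le t_1\sum_sX_s$ and $\mathbb EQ^2\le t_1^2K(1+K)$.

Put $\eta=\min\{\pi/C_1,\ 1/(t_1^2(1+K))\}\ge c\pi/t_1^2$. From $\min\{1,x\}\ge x-x^2/4$ we get $\mathbb E\min\{1,\eta Q\}\ge\eta K/4$. With (18) and (19),
$$\epsilon_{\rm stab}\ge c\,\alpha B^2\,\frac{N^{\gamma_1}}{t_1^3}\,\frac Km\ge c_0\Lambda^\gamma\epsilon_0.\qquad∎$$

## F Proof of Proposition 1

Split the nodes into two equal halves. Set $w_{ii}=\mu/2$, put weight $(2-\mu)/m$ between nodes in different halves, and set all other weights to zero. The eigenvalues are $1$, $\mu/2$ and $\mu-1$, so $\mathbf W\in\mathcal W(w,\mu)$.

Let $V=[-B/(2L),B/(2L)]$ and $\tilde a=(a+\mu)/2$. Use the loss $ax^2/(2\alpha)$ on the first half and $\tilde ax^2/(2\alpha)$ on the second. The run from zero stays at zero. Now replace one example at node $1$, in the first half, by $\frac L2(x-\kappa/a)^2$. Without projection, the vector of iterates is multiplied at each step by $A=\mathbf W-\operatorname{diag}(a\mathbb I,\tilde a\mathbb I)$, and it receives $\kappa e_1$ with probability $1/n$.

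On vectors summing to zero in each half, the eigenvalues of $A$ lie in $(-1,0)$. On vectors constant on each half, $A$ acts as
$$\begin{pmatrix}\mu/2-a&1-\mu/2\\1-\mu/2&\mu/2-\tilde a\end{pmatrix}.$$
Its eigenvalues are at most $1-\tilde a$. The Rayleigh quotients at $(1,\pm1)$ then show that one eigenvalue lies in $(-1,1)$ and the other is some $-\varrho<-1$. The off-diagonal entries are nonzero and the diagonal entries differ. So the eigenvector for $-\varrho$ has a nonzero first entry and a nonzero sum.

Consequently $A^te_1=(-\varrho)^tv/m+\varepsilon_t$. Here $v$ takes two values independent of $m$ and has nonzero mean. For some $\varrho_1<1$, the remainder $\varepsilon_t$ has entries $\mathcal O(\varrho_1^t)$ and mean $\mathcal O(\varrho_1^t/m)$.

Take $T=\lceil\log_\varrho m\rceil$. All iterates are $\mathcal O(\kappa)$. If $\kappa$ is a small constant multiple of $\alpha B$, the projection is therefore inactive and Assumption 1 holds. Summing the geometric series shows that the expected output has magnitude $\Omega(\kappa/n)$. A linear test loss of slope $\pm B$, shifted to be nonnegative on $V$, gives
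$$\epsilon_{\rm stab}=\Omega(\alpha B^2/n)=\Omega(m/\ln m)\,\epsilon_0.\qquad∎$$
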